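# The Exact Exponent of Cylindrical Algebraic Decomposition at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhu, Goharshady, An, Xia and Zhan showed that a set of polynomials in $n$ variables with the $(m,d)$-property and a primal graph of constant treewidth $k$ has a cylindrical algebraic decomposition (CAD) with $(2md)^{n^{O(1)}}$ cells. We determine the exponent. For $2\le k<n$, we construct a variable ordering that gives at most $(4md)^{5(3n/k)^k}$ cells. Conversely, whenever $q=\lfloor md/((k+1)(k+3))\rfloor\ge2$, we construct linear inputs of treewidth $k$ for which every sign-invariant CAD, in every variable ordering, has at least $q^{(n/6k)^k}$ cells. For fixed $k\ge2$ and such $m,d$, the worst-case size of a smallest CAD is therefore $(md)^{\Theta(n^k)}$. The exponent $n^k$ is also optimal for Fourier–Motzkin elimination without redundancy removal.

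**Keywords:** Quantifier Elimination · Cylindrical Algebraic Decomposition · Fourier–Motzkin Elimination · Treewidth · Lower Bounds

## 1 Introduction

Quantifier elimination over the reals has two classical procedures: *Fourier–Motzkin elimination* (FME) for linear constraints, and Collins' *cylindrical algebraic decomposition* (CAD) for polynomial constraints [7]. Both remove one variable at a time, and each step may square the size of the system. For CAD, doubly exponential growth is unavoidable in general [8]. Brown and Davenport showed that it can occur for all variable orderings of a single input [5].

Sparse inputs behave better. Wu et al. [15] consider formulas in $n$ variables whose primal graph has constant treewidth $k$. They prove that CAD needs only $(2md)^{n^{O(1)}}$ cells, where $m,d$ measure the number and degrees of the polynomials. They also prove that FME on $s$ atoms produces only $s^{n^{O(1)}}$ atoms. The unspecified exponent grows with $k$, and their proof passes through a decomposition with bags of size up to $24(k+1)$. This leaves a question: **What is the true exponent, and can it be made independent of the treewidth?**

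**Contributions.** We show that the exponent is exactly $k$ for every $k\ge 2$. The terminology is recalled in Sect. 2.

**Theorem 1.** *Let $2\le k<n$ and $m,d\ge1$.*

*(a) Consider a formula with $n$ existentially quantified and $\ell$ free variables. Suppose its polynomials have the $(m,d)$-property and its primal graph has treewidth at most $k$. Then some ordering that eliminates the quantified variables first gives a sign-invariant CAD with at most*
$$(4md)^{\,5\cdot 2^{\ell}(3n/k)^k}$$
*cells. The ordering is computable in polynomial time from a tree decomposition of width at most $k$.*

*(b) Suppose $q=\lfloor md/((k+1)(k+3))\rfloor\ge2$. There are $(n+k)(k+3)q$ linear integer polynomials in $n$ variables, with the $(m,d)$-property and primal graph of treewidth $k$, for which every sign-invariant CAD in every variable ordering has at least*
$$q^{(n/6k)^k}$$
*cells.*

In particular, no bound $(2md)^{f(k)n^{c}}$ holds with $c$ independent of $k$, whichever projection operator is used. We also prove the following.

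- FME without redundancy removal has the same optimal exponent $n^k$ (Cors. 1 and 2).
- For treewidth one, the exponent for CAD is $\Theta(n\log n)$ when $\ell=0$ and $md\ge16$ (Prop. 2).
- For each $k\ge2$, some arbitrarily large graphs of treewidth $k$ have no elimination tree of height below $(k+\delta)\log_2 n$, where $\delta=\delta(k)>0$ (Prop. 3).

Besides [15], the closest work is that of Li, Xia, Zhang and Zheng [12]. They bound the number of cells by an expression whose exponent is at least of order $2^h$, where $h$ is the height of an elimination tree. Nested dissection [9] gives $h$ about $(k+1)\log_2n$ [3], so $2^h$ is about $n^{k+1}$. By Prop. 3, no choice of tree brings $2^h$ down to $O(n^k)$ in general. (Such a height bound is stated in [10], and Appx. A.2 shows that it is incorrect.) Our ordering is also a nested dissection. The new ingredient is that the $k+1$ variables of a separator can be eliminated at the cost of only $k$ squarings. We know of no earlier lower bound for CAD in terms of treewidth.

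Our lower bounds concern full CADs in the given coordinates and unpruned FME. They are not lower bounds for deciding existential sentences, which takes singly exponential time by other methods [1]. Nor do they apply to FME with redundancy removal [11].

**Outline.** Sect. 2 fixes notation. Sect. 3 constructs the ordering, and Sect. 4 proves Theorem 1(a). Sect. 5 proves Theorem 1(b), and Sect. 6 concludes. Props. 2 and 3 are in the appendix.

## 2 Preliminaries

### 2.1 Formulas, CAD and FME

**Formulas.** We consider formulas $\exists x_1\dots\exists x_n.\ \bigwedge_i p_i\bowtie_i0$, where the $p_i$ are integer polynomials that may also involve $\ell$ free variables, and ${\bowtie_i}\in\{<,\le,=,\ge,>\}$. Let $P$ be the set of the $p_i$. For a variable ordering, $u\prec v$ means that $u$ is eliminated *earlier* than $v$.

The *combined degree* of a finite set $Q$ of nonzero polynomials is
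$$\|Q\|=\max_y\sum_{f\in Q}\deg_yf .$$
The set has the *$(m,d)$-property* if it splits into at most $m$ sets of combined degree at most $d$ [4]. This implies $\|Q\|\le md$. We say that $Q$ *omits* a variable if no member involves it.

**CAD.** A CAD for a given ordering is defined recursively, starting from the one-point space $\mathbb R^0$. If $v$ is the earliest variable, take a CAD of the space of the other variables. Cut the cylinder over each cell by the graphs of finitely many continuous semi-algebraic functions $\theta_1<\dots<\theta_r$. The new cells are these graphs (*sections*) and the regions below, between and above them (*sectors*). Cells are connected, and the open cells are exactly the sectors over open cells. A CAD is *sign-invariant* for $P$ if each member of $P$ has constant sign on each cell.

**Projection.** We replace every set of polynomials by its nonconstant irreducible factors, taken up to scalars. This increases neither the combined degree nor the set of variables of any polynomial. McCallum's projection $\mathrm{Proj}(Q,v)$ [13] consists of:

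- the members of $Q$ that do not involve $v$;
- the factors of the nonzero coefficients, discriminants and pairwise resultants, with respect to $v$, of the other members.

Apply $\mathrm{Proj}$ along an ordering, and let $P_v$ be the set of current polynomials involving $v$ when $v$ is eliminated. The *cost* of this step is $2\|P_v\|+1$. The cost of a sequence of steps is the product of their costs.

**Fact 1** ([14, Alg. 2.12 and Sect. 5]). *For every $P$ and every ordering, Lazard's method constructs a sign-invariant CAD with at most $\prod_v(2\|P_v\|+1)$ cells.*

Indeed, Lazard's projection is contained in $\mathrm{Proj}$. His lifting replaces each projection polynomial $f$ involving $v$ by a nonzero univariate polynomial of degree at most $\deg_vf$. So each cylinder in direction $v$ has at most $\|P_v\|$ sections.

**FME.** To eliminate $v$, FME substitutes from an equation involving $v$ if there is one. Otherwise it combines every lower bound on $v$ with every upper bound. By *unpruned FME* we mean that atoms differing only by scaling are merged and no other simplification is made.

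### 2.2 Treewidth and Separators

The *primal graph* has the quantified variables as vertices, two being adjacent if they occur in a common polynomial. A *tree decomposition* assigns bags of vertices to the nodes of a tree so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one.

A graph with $t>k$ vertices and treewidth at most $k$ has a *smooth* decomposition, in which all bags have $k+1$ vertices and adjacent bags share exactly $k$. It has $t-k$ nodes and is computable in polynomial time from any decomposition of width at most $k$ [2].

**Lemma 1.** *A graph $H$ with $t>k$ vertices and treewidth at most $k$ has a set $S$ of $k+1$ vertices with the following property. Each component of $H-S$ has at most $t/2$ vertices and is nonadjacent to some vertex of $S$.*

*Proof.* In a smooth decomposition, choose a node whose removal leaves branches with at most half of the nodes, and let $S$ be its bag. Each component of $H-S$ lies in one branch. A branch with $j$ nodes contains exactly $j$ vertices outside $S$. Their neighbors in $S$ are among the $k$ vertices that $S$ shares with the first bag of that branch. ∎

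## 3 Saving One Squaring per Separator

### 3.1 Eliminating a Separator

For the idea, take $k=2$ and a separator $\{z,u,v\}$ with two large components, attached at $\{u,v\}$ and $\{z,v\}$. Eliminating $z$ affects only the second component's polynomials, and eliminating $u$ affects only those of the first. Each family is thus squared twice rather than three times. Further components couple the two families, but we will see that they are too small to cancel the saving.

Define the *size* of $Q$ as $\mu(Q)=3\|Q\|$. Size is subadditive under unions, and an elimination step applied to $Q$ costs at most $\max(1,\mu(Q))$.

**Lemma 2.**

*(a) $\mu(\mathrm{Proj}(Q,v))\le\mu(Q)^2$.*

*(b) $\mathrm{Proj}(Q_1\cup Q_2,v)=\mathrm{Proj}(Q_1,v)\cup\mathrm{Proj}(Q_2,v)\cup R$ for some $R$ with $\mu(R)\le\mu(Q_1)\mu(Q_2)$.*

*(c) If $T\ge\max(1,\mu(Q))$, then eliminating $j$ variables from $Q$ leaves size at most $T^{2^j}$ and costs at most $T^{2^j-1}$.*

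*Proof.* Fix $y\ne v$. The Sylvester determinant gives
$$\deg_y\mathrm{Res}_v(f,g)\le\deg_vg\,\deg_yf+\deg_vf\,\deg_yg .$$
Summing over $f\in Q_1$ and $g\in Q_2$ gives at most $2\|Q_1\|\|Q_2\|$, which proves (b).

For (a), let $f\in Q$ have degree $e\ge1$ in $v$. Its coefficients contribute at most $(e+1)\deg_yf$ to the total $y$-degree, and its discriminant at most $(2e-2)\deg_yf$. Its share of the resultant bounds is at most $(\|Q\|-e)\deg_yf$. The sum is at most $3\|Q\|\deg_yf$. This also bounds the contribution of a member not involving $v$. Hence $\|\mathrm{Proj}(Q,v)\|\le3\|Q\|^2$.

Part (c) follows by iterating (a). ∎

**Lemma 3.** *Let $S$ be a set of $k+1$ variables, let $z,u\in S$ be distinct, and let $Q=Q_1\cup Q_2\cup Q_3$. Suppose $Q_1$ omits $z$, and $Q_2$ omits $z$ or $u$. Suppose also that*
$$\mu(Q_1)\le T,\qquad\mu(Q_2)\le\beta,\qquad\mu(Q_3)\le\gamma,\qquad1\le\gamma\le\beta,\qquad\beta\gamma\le T .$$
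*Eliminate $z$, then $u$, then the rest of $S$. The final size and the cost are both at most $(4T)^{2^k}$.*

*Proof.* We write $\mathrm{Proj}(Q,z)=Q'\cup Q''$, where $\mu(Q')\le3T$, $\mu(Q'')\le T^2$, and $Q''$ omits $u$.

- If $Q_2$ omits $z$, take $Q''=\emptyset$ and $Q'=Q_1\cup Q_2\cup\mathrm{Proj}(Q_3,z)$. Then $\mu(Q')\le T+\beta+\gamma^2$.
- Otherwise take $Q''=\mathrm{Proj}(Q_2,z)$ and $Q'=Q_1\cup\mathrm{Proj}(Q_3,z)\cup R$, where $R$ comes from Lemma 2(b) applied to $Q_2,Q_3$. Then $\mu(Q')\le T+\gamma^2+\beta\gamma$.

The steps for $z$ and $u$ therefore cost at most $3T$ each, and they leave size at most $9T^2+T^2\le(4T)^2$. By Lemma 2(c), the other $k-1$ steps leave size at most $(4T)^{2^k}$ and cost at most $(4T)^{2^k-2}$. ∎

### 3.2 The Ordering

Let $G$ be the primal graph.

**Algorithm 1:** $\mathrm{Order}(C)$, for a set $C$ of vertices of $G$.

1. If $|C|\le3k$, return $C$ in any order.
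2. Find $S$ by applying Lemma 1 to $G[C]$. List the components $C_1,C_2,\dots$ of $G[C]-S$ by nonincreasing size, padding with empty sets if there are fewer than three.
3. Choose $z\in S$ nonadjacent to $C_1$. Choose $u\in S\setminus\{z\}$ so that $z$ or $u$ is nonadjacent to $C_2$.
4. Return $\mathrm{Order}(C_1),\mathrm{Order}(C_2),\dots$, followed by $z$, $u$ and the rest of $S$.

Lemma 1 guarantees the choices in Step 3. We run the algorithm on all quantified variables and append the free variables in any order. Given the tree decomposition, this takes polynomial time.

## 4 Complexity Analysis

Throughout this section $k\ge2$. Put
$$E=4md,\qquad\phi(t)=\Big(\frac{3\max(t,k)}{k}\Big)^k .$$
We have $2^t\le\phi(t)$ for $t\le3k$, because $2^x\le3x$ on $[1,3]$.

For a set $C$ arising in the recursion, let $P[C]$ consist of the members of $P$ that involve a variable of $C$. Let $Q(C)$ be the result of eliminating $C$ from $P[C]$ along $\mathrm{Order}(C)$.

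**Proposition 1.** *For every such $C$, we have $\mu(Q(C))\le E^{2\phi(|C|)-2}$. If $|C|>3k$, eliminating the separator of $C$ costs at most $E^{2\phi(|C|)}$.*

*Proof.* We use induction on $t=|C|$. If $t\le3k$, Lemma 2(c) gives size at most $E^{2^t}\le E^{2\phi(t)-2}$.

Let $t>3k$, and let $a\ge b\ge c$ be the sizes of $C_1,C_2,C_3$. We first show
$$\phi(a)\le2^{-k}\phi(t),\qquad\phi(b)+\phi(c)\le2^{-k}\phi(t).\tag{1}$$
The first inequality holds because $\max(a,k)\le t/2$. For the second, put $b'=\max(b,k)$ and $c'=\max(c,k)$. If $b\ge k$, then $2b'+c'\le a+b+c+k\le t$. If $b<k$, then $2b'+c'=3k\le t$. Since $k\ge2$ and $c'\le b'$,
$$b'^k+c'^k\le b'^k+\tfrac k2\,b'^{k-1}c'\le(b'+c'/2)^k\le(t/2)^k .$$
This proves (1).

No polynomial involves two different components $C_i$, and projection introduces no new variables. The components are therefore eliminated independently. Afterwards the current set is $Q_1\cup Q_2\cup Q_3$, where
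$$Q_1=Q(C_1),\qquad Q_2=Q(C_2),\qquad Q_3=P_0\cup\bigcup_{i\ge3}Q(C_i),$$
and $P_0=P[C]\setminus\bigcup_iP[C_i]$. By Step 3, $Q_1$ omits $z$, and $Q_2$ omits $z$ or $u$.

Each variable occurs in at most $md$ members of $P$, hence in at most $md$ of the disjoint sets $P_0,P[C_3],P[C_4],\dots$. So it occurs in at most $md$ of the sets $P_0,Q(C_3),Q(C_4),\dots$. Each of these has size at most $E^{2\phi(c)-2}$, so $\mu(Q_3)\le E^{2\phi(c)-1}$.

By (1) and the induction hypothesis, Lemma 3 applies with
$$\beta=E^{2\phi(b)-1},\qquad\gamma=E^{2\phi(c)-1},\qquad T=E^{2^{1-k}\phi(t)-2}.$$
Since $E\ge4$, the final size and the cost are at most $(4T)^{2^k}\le E^{2\phi(t)-2^k}$. ∎

**Complexity of CAD.**

*Proof of Theorem 1(a).* We bound the logarithm to base $E$ of the total cost.

A set $C$ with $|C|>3k$ contributes at most $2(3/k)^k|C|^k$. Distribute this amount equally among its variables. The sets containing a fixed variable shrink by a factor of at least two at each level. As $k\ge2$, each variable receives at most $4(3/k)^kn^{k-1}$, for a total of at most $4\phi(n)$.

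The sets with $1\le|C|\le3k$ are disjoint, and each contributes at most $2^{|C|}$. With $t_0=\min(3k,n)$,
$$\frac{2^{|C|}}{|C|}\le\frac{2^{t_0}}{t_0}\le\frac{\phi(t_0)}{t_0}\le\frac{\phi(n)}n .$$
These sets contribute at most $\phi(n)$ in total. Hence
$$\prod_{v\text{ quantified}}(2\|P_v\|+1)\le E^{5\phi(n)}.\tag{2}$$

The polynomials that remain have size at most $E^{2\phi(n)-2}+E\le E^{2\phi(n)}$. By Lemma 2(c), the free variables cost at most $E^{2(2^\ell-1)\phi(n)}$. Since $5+2(2^\ell-1)\le5\cdot2^\ell$, Fact 1 completes the proof. ∎

**Complexity of FME.**

**Corollary 1.** *Let $2\le k<n$. On $s$ linear atoms whose primal graph has treewidth at most $k$, unpruned FME along Algorithm 1 creates at most $7(4s)^{10(3n/k)^k}$ atoms, for any number of free variables.*

*Proof.* The input has the $(s,1)$-property. Combining two atoms produces a scalar multiple of their resultant. By induction, the polynomial of every current nonconstant atom lies in the current projection set. So at most $5\|P_v\|$ atoms involve $v$ when it is eliminated, and they create at most $25\|P_v\|^2$ atoms. Finally, $2\sum_v\|P_v\|$ is at most the product in (2). ∎

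## 5 A Matching Lower Bound

We identify the variables with $1,\dots,n$. An interval $[i,j]$ denotes the integers between $i$ and $j$ that lie in $\{1,\dots,n\}$. Sects. 5.1 and 5.2 hold for all $1\le k<n$.

### 5.1 The Instance

The *windows* are the $n+k$ intervals $[i,i+k]$ with $1-k\le i\le n$. Give each window $W$ its own $k+3$ *rows*. Each row $\rho$ of $W$ carries a linear form
$$L_\rho=\sum_{y\in W}a_{\rho,y}x_y .$$
For now, all these coefficients are real numbers algebraically independent over $\mathbb Q$. We replace them by integers at the end. Let
$$P=\{L_\rho-c:\ \rho\text{ a row},\ c=0,\dots,q-1\}.$$

In the primal graph, distinct $i$ and $j$ are adjacent exactly when $|i-j|\le k$. This is the $k$-th power of a path, which has treewidth $k$. It is known to require elimination trees of height about $k\log_2n$ [6]. Height alone does not force cells, so we need a different argument.

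Windows whose indices agree modulo $k+1$ are disjoint. Hence $P$ splits into $(k+1)(k+3)q\le md$ sets of combined degree one. Merging them $d$ at a time gives the $(m,d)$-property.

Fix an arbitrary ordering and a sign-invariant CAD for it. Call a hyperplane a *wall* if it meets no open cell. Its *leading variable* is the earliest variable in its equation. Every member of $P$ defines a wall, since it cannot vanish on an open set.

**Lemma 4.**

*(a) Let $f=0$ and $g=0$ be walls with leading variable $v$, both normalized to have coefficient $1$ at $x_v$. If $f-g$ is nonconstant, then $f-g=0$ is a wall.*

*(b) If for each $v$ there are $N_v$ distinct walls with leading variable $v$, then the CAD has at least $\prod_v(N_v+1)$ open cells.*

*Proof.* Let $\mathcal D$ and $\mathcal D'$ be the induced CADs on the variables $\succeq v$ and $\succ v$. Their open cells are exactly the projections of the open cells of the full CAD.

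Let $\sigma$ be an open cell of $\mathcal D'$. Over $\sigma$, a wall with leading variable $v$ is the graph of an affine function, and it lies in the union of the sections of $\mathcal D$. The sections are disjoint continuous graphs and $\sigma$ is connected, so this graph equals one section. Distinct walls give distinct sections because $\sigma$ is open.

Thus $f-g$ has no zero on $\sigma$, proving (a). There are also at least $N_v+1$ sectors over $\sigma$, proving (b). ∎

### 5.2 From Derivations to Walls

**Definition 1.** *Derivable* sets of variables, with their *weights*, are generated by two rules.

1. Each window is derivable with weight $1$.
2. Suppose $R_1$ and $R_2$, possibly equal, are derivable with weights $w_1$ and $w_2$ and have the same earliest element $v$. Then their *combination* $(R_1\cup R_2)\setminus\{v\}$ is derivable with weight $w_1+w_2$.

A derivation may reuse the same input polynomials very many times, so the resulting hyperplanes could coincide. The next lemma shows that enough of them are distinct. The reason is that everything computed before $v$ is eliminated uses multipliers independent of the input coefficients of $x_v$.

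**Lemma 5.** *If a nonempty set $R$ with earliest element $v$ is derivable with weight $w$, then there are $q^w$ distinct walls with leading variable $v$.*

*Proof.* Let $I$ be the set of rows, and $I_y$ the set of rows whose window contains $y$. Let $a_y\in\mathbb R^I$ be the column of coefficients of $x_y$, which is zero outside $I_y$. For $\lambda\in\mathbb R^I$, write $\lambda|_y$ for its restriction to $I_y$, and put
$$L_\lambda=\sum_\rho\lambda_\rho L_\rho=\sum_y\langle\lambda,a_y\rangle x_y .$$
Let $K_v$ be the field generated over $\mathbb Q$ by the entries of the columns $a_y$ with $y\prec v$. Algebraic independence gives
$$\lambda\in K_v^I,\quad y\succeq v,\quad\lambda|_y\ne0\quad\Longrightarrow\quad\langle\lambda,a_y\rangle\ne0.\tag{3}$$

For a window $W$, let $U(W,v)$ be the space of real vectors that are supported on the rows of $W$ and orthogonal to every $a_y$ with $y\prec v$. If $v\in W$, at most $k$ of these orthogonality conditions are nontrivial, so $\dim U(W,v)\ge3$.

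By induction on the derivation, we construct a finite nonempty set $M\subset K_v^I$ with three properties.

- **(M1)** For $\lambda\in M$, we have $\langle\lambda,a_y\rangle=0$ if $y\notin R$, and $\lambda|_y\ne0$ if $y\in R$.
- **(M2)** For $\lambda\in M$, there is a set $B_\lambda\subset K_v$ of $q^w$ numbers such that $L_\lambda=b$ is a wall for each $b\in B_\lambda$.
- **(M3)** For each $y\in R$, some window $W\ni y$ satisfies $U(W,v)\subseteq\operatorname{span}_{\mathbb R}M$.

By (M1) and (3), the variables of $L_\lambda$ are exactly those of $R$. So (M2) implies the lemma.

For a window, take the unit vectors of its rows, with $B_\lambda=\{0,\dots,q-1\}$.

For the inductive step, let $R_1,R_2$ have earliest element $v$ and associated sets $M_1,M_2$. Let their combination $R$ be nonempty, with earliest element $v'\succ v$. For $\lambda\in M_1\cup M_2$, put $\hat\lambda=\lambda/\langle\lambda,a_v\rangle$. Call $(\lambda,\lambda')\in M_1\times M_2$ *good* if $\lambda|_v$ and $\lambda'|_v$ are linearly independent. Define
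$$M=\{\hat\lambda-\hat\lambda':(\lambda,\lambda')\text{ good}\}\subset K_{v'}^I .$$

Take a good pair, and put $\alpha=\langle\lambda,a_v\rangle$ and $\alpha'=\langle\lambda',a_v\rangle$. If $\alpha/\alpha'$ were in $K_v$, the vector $\lambda-(\alpha/\alpha')\lambda'$ would contradict (3). Hence
$$1/\alpha\text{ and }1/\alpha'\text{ are linearly independent over }K_v.\tag{4}$$

*Property (M1).* The vector $\hat\lambda-\hat\lambda'$ is orthogonal to $a_v$ and to every $a_y$ with $y\notin R_1\cup R_2$. By (4), its coordinate $\lambda_\rho/\alpha-\lambda'_\rho/\alpha'$ vanishes only if $\lambda_\rho=\lambda'_\rho=0$. So its restriction to $I_y$ is nonzero for each $y\in R$.

*Property (M2).* The form $L_{\hat\lambda-\hat\lambda'}$ is nonconstant by (M1) and (3). By Lemma 4(a),
$$L_{\hat\lambda-\hat\lambda'}=b/\alpha-b'/\alpha'$$
is a wall for all $b\in B_\lambda$ and $b'\in B_{\lambda'}$. By (4), these $q^{w_1+w_2}$ right-hand sides are distinct.

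*Property (M3) and nonemptiness.* By (M3) for $M_2$ with $y=v$, the restrictions of $M_2$ to $I_v$ span a space of dimension at least three. So any $\lambda_1,\lambda_2\in M_1$ form good pairs with a common $\lambda'\in M_2$. Thus $M$ is nonempty, and its span contains every difference $\hat\lambda_1-\hat\lambda_2$. These differences span $\operatorname{span}(M_1)\cap a_v^\perp$.

For $y\in R_1\setminus\{v\}$, take the window $W$ given by (M3) for $M_1$. Then
$$U(W,v')\subseteq U(W,v)\cap a_v^\perp\subseteq\operatorname{span}M .$$
The case $y\in R_2\setminus\{v\}$ is symmetric. ∎

### 5.3 Every Ordering Admits a Heavy Derivation

Define *clusters* recursively. The set $[1,n]$ is a cluster. If $C$ is a cluster with latest element $v$, the components of $C\setminus\{v\}$ in the primal graph are clusters. For a cluster $C$, put
$$\operatorname{len}C=\max C-\min C,\qquad h(C)=\operatorname{len}C+1-|C|,\qquad\partial C=[\min C-k,\max C+k]\setminus C .$$
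Here $\min$ and $\max$ refer to the numerical order, and $h(C)$ counts the holes of $C$.

Consecutive elements of a cluster differ by at most $k$, so $\partial C$ is its set of outside neighbors. Each component $A$ of $C\setminus\{v\}$ satisfies $v\in\partial A\subseteq\partial C\cup\{v\}$. By induction, all of $\partial C$ is later than all of $C$. Consequently:

$(\ast)$ *If $v$ is the latest element of a cluster $C$, any two derivable subsets of $\partial C\cup\{v\}$ that contain $v$ can be combined.*

**Lemma 6.** *If $k\ge2$, some nonempty set is derivable with weight at least $(n/6k)^k$.*

*Proof.* Put $\psi(x)=2(x/6k)^k$. Call a cluster *critical* if it is a singleton or if deleting its latest element disconnects it. We show by induction on $|C|$ that $\partial C$ is derivable with a weight $F(C)$ satisfying
$$2^{h(C)}F(C)\ge\begin{cases}\psi(\operatorname{len}C+6k)&\text{if $C$ is critical},\\ \psi(\operatorname{len}C+5k)&\text{otherwise.}\end{cases}\tag{5}$$

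*Case 1: $C=\{v\}$.* Combine the windows $[v-k,v]$ and $[v,v+k]$. The weight is $2=\psi(6k)$.

*Case 2: deleting the latest element $v$ disconnects $C$.* There are exactly two components, $C_1$ to the left of $v$ and $C_2$ to its right. They satisfy $k+1\le\min C_2-\max C_1\le2k$, so
$$h(C)\ge h(C_1)+h(C_2)+k-1,\qquad\operatorname{len}C\le\operatorname{len}C_1+\operatorname{len}C_2+2k .$$
Combine $\partial C_1$ and $\partial C_2$ by $(\ast)$. The intervals $C_i\cup\partial C_i$ both contain $v$, so the result is $\partial C$. By induction and convexity,
$$\begin{aligned}2^{h(C)}F(C)&\ge2^{k-1}\big(\psi(\operatorname{len}C_1+5k)+\psi(\operatorname{len}C_2+5k)\big)\\&\ge\psi(\operatorname{len}C_1+\operatorname{len}C_2+10k)\ \ge\ \psi(\operatorname{len}C+6k).\end{aligned}$$

*Case 3: $C$ is not critical.* Delete latest elements until a critical cluster $C'$ remains. We restore the deleted elements in reverse order. Some of them become a new minimum or a new maximum when restored, and we mark a subset of these.

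Put $u_0=\min C'$. While $u_j>\min C$, let $u_{j+1}$ be the smallest new minimum that is at least $u_j-k$, and mark it. Successive minima differ by at most $k$, so $u_{j+1}<u_j$. The choice also gives $u_{j+2}<u_j-k$, hence $u_j-u_{j+2}\ge3$.

If $p$ minima are marked and $a=\min C'-\min C$, it follows that $p\le a$ and $p\le(2a+1)/3$. Mark $p'$ new maxima symmetrically. With $x=\operatorname{len}C-\operatorname{len}C'$ and $g=x-p-p'$, we obtain
$$g\ge0,\qquad x\le3g+2.\tag{6}$$

During the restoration, let $A$ be the current cluster. We maintain a derived set $J\setminus A$, where $J$ is an interval with $A\subseteq J\subseteq A\cup\partial A$. Initially $J=C'\cup\partial C'$. To restore $v$, combine the current set:

- with $[v-k,v]$, if $v$ is a marked minimum;
- with $[v,v+k]$, if $v$ is a marked maximum;
- with itself otherwise.

In the first two cases $J$ is enlarged by the window. In the third case $J$ is unchanged and the weight doubles.

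By $(\ast)$ for the cluster $A\cup\{v\}$, the step is valid provided $v\in J$. This is clear if $v$ lies between $\min A$ and $\max A$. If $v$ is a new minimum and $u_j$ is the last of $u_0,u_1,\dots$ already in $A$, then $J\supseteq[u_j-k,u_j]$ and $v\ge u_{j+1}\ge u_j-k$. New maxima are symmetric. At the end $J=C\cup\partial C$, so we have derived $\partial C$.

The number of doublings is $|C|-|C'|-p-p'=g-h(C)+h(C')$. Hence
$$2^{h(C)}F(C)\ge2^g\,\psi(\operatorname{len}C'+6k).$$
By (6) and $k\ge2$,
$$\operatorname{len}C+5k\le\operatorname{len}C'+6k+3g\le(\operatorname{len}C'+6k)\Big(1+\frac g{2k}\Big).$$
Since $(1+g/(2k))^k\le e^{g/2}\le2^g$, this proves (5).

Finally take $C=[1,n]$, which has no holes. Then $F(C)\ge2(n/6k)^k$. One of the two nonempty sets combined in the last step has at least half this weight. ∎

*Proof of Theorem 1(b).* Lemmas 4(b), 5 and 6 give the bound for algebraically independent coefficients.

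To obtain integer coefficients, fix a derivation from Lemma 6 for each of the $n!$ orderings. The construction in Lemma 5 does not depend on the CAD. Altogether it uses finitely many affine forms, whose coefficients are rational functions over $\mathbb Q$ of the $a_{\rho,y}$.

Choose integer values of the $a_{\rho,y}$ such that these functions are defined, all nonzero coefficients (including those of the input) stay nonzero, and the elements of each $B_\lambda$ stay distinct. This excludes only the zeros of one nonzero polynomial. The primal graph is unchanged, and every application of Lemma 4(a) remains valid. So the same number of walls is forced. ∎

**Corollary 2.** *For the set $P$ of Theorem 1(b), unpruned FME on $\bigwedge_{p\in P}(p\le0\wedge p\ge0)$ encounters at least $q^{(n/6k)^k}$ distinct atoms in every ordering.*

*Proof.* If both weak inequalities are present for the forms $f$ and $g$ of Lemma 4(a), eliminating $v$ creates both for $f-g$. By induction, every wall constructed in Lemma 5 appears. ∎

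## 6 Conclusion

For fixed treewidth $k\ge2$, no free variables and $md\ge2(k+1)(k+3)$, the best variable ordering gives a CAD with $(md)^{\Theta(n^k)}$ cells in the worst case. Allowing $k$ to vary, the exponents $5(3n/k)^k$ and $(n/6k)^k$ in our two bounds differ by a factor $2^{O(k)}$. We have not bounded the integer coefficients of the hard instances. It also remains open whether a linear change of coordinates can avoid the lower bound.

## References

1. Basu, S., Pollack, R., Roy, M.-F.: *Algorithms in Real Algebraic Geometry*, 2nd edn. Springer (2006)
2. Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. 25 (1996)
3. Bodlaender, H.L., Gilbert, J.R., Hafsteinsson, H., Kloks, T.: Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. J. Algorithms 18 (1995)
4. Bradford, R., Davenport, J.H., England, M., McCallum, S., Wilson, D.: Truth table invariant cylindrical algebraic decomposition. J. Symb. Comput. 76 (2016)
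5. Brown, C.W., Davenport, J.H.: The complexity of quantifier elimination and cylindrical algebraic decomposition. ISSAC (2007)
6. Chang, C.-W., Kuo, D., Lin, H.-C.: Ranking numbers of graphs. Inf. Process. Lett. 110 (2010)
7. Collins, G.E.: Quantifier elimination for real closed fields by cylindrical algebraic decomposition. LNCS 33 (1975)
8. Davenport, J.H., Heintz, J.: Real quantifier elimination is doubly exponential. J. Symb. Comput. 5 (1988)
9. George, A.: Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal. 10 (1973)
10. Gruber, H.: On balanced separators, treewidth, and cycle rank. arXiv:1012.1344
11. Imbert, J.-L.: Fourier's elimination: which to choose? PPCP (1993)
12. Li, H., Xia, B., Zhang, H., Zheng, T.: Choosing the variable ordering for cylindrical algebraic decomposition via exploiting chordal structure. ISSAC (2021)
13. McCallum, S.: An improved projection operation for cylindrical algebraic decomposition of three-dimensional space. J. Symb. Comput. 5 (1988)
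14. McCallum, S., Parusiński, A., Paunescu, L.: Validity proof of Lazard's method for CAD construction. J. Symb. Comput. 92 (2019). Numbering follows arXiv:1607.00264
15. Wu, H., Zhu, J., Goharshady, A.K., An, J., Xia, B., Zhan, N.: Quantifier elimination meets treewidth. arXiv:2601.00312 (2026)

## A Appendix

### A.1 Treewidth One

**Proposition 2.** *Let $n\ge2$ and $\ell=0$. If $P$ has the $(m,d)$-property and its primal graph is a forest, some ordering gives a sign-invariant CAD with at most $(4md)^{2n(1+\log_2n)}$ cells. If $q=\lfloor md/8\rfloor\ge2$, some such $P$ requires at least $q^{(\log_2n!)/2}$ cells in every ordering.*

*Proof.* For the upper bound, order a set $C$ of $t$ variables recursively, placing last a vertex $v$ whose deletion leaves components of size at most $t/2$. We claim that the size just before $v$ is eliminated is at most $E^{2t-1}$. This is clear for $t=1$. For $t\ge2$, induction and Lemma 2(a) bound the size of each $Q(C_i)$ by $E^{4|C_i|-2}\le E^{2t-2}$. As in Prop. 1, forming the union with $P_0$ loses a factor of at most $md$. The claim follows. Each variable lies in at most $1+\log_2n$ sets $C$, so Fact 1 gives the bound.

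For the lower bound, use the instance of Sect. 5.1 with $k=1$. Clusters are now intervals. Let $C_v$ be the cluster with latest element $v$. By induction, $\partial C_v$ is derivable with weight $|C_v|+1$: combine the boundaries of the parts to the left and right of $v$, using the corresponding window when a part is empty. One of the two combined sets has weight at least $|C_v|/2$, and its earliest element is $v$.

Lemmas 4(b) and 5 give at least $q^{\sum_v|C_v|/2}$ cells. The clusters form a binary tree, and $\sum_v|C_v|$ is the sum of the depths of its nodes, with the root at depth one. The $j$-th shallowest node has depth at least $\log_2j$, so this sum is at least $\log_2n!$. Integer coefficients are obtained as before. ∎

### A.2 Elimination Height Does Not Suffice

The *treedepth* $\operatorname{td}(G)$ is the least number of levels of an elimination forest of $G$. It is zero for the empty graph, the maximum over components in general, and $1+\min_v\operatorname{td}(G-v)$ for connected $G$. It does not increase under taking minors.

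The bound $\operatorname{td}(G)\le k(1+\log_2(n/k))$ for graphs of treewidth $k$ is stated in [10, Cor. 10]. Its proof uses separators of at most $k$ vertices that split the remaining vertices into components of at most half their number, rounded up. Such separators need not exist. For $k=2$, take a triangle and add, for each edge, a new vertex adjacent to both its ends. Deleting any two vertices leaves a component with at least three of the other four. We show that the bound itself fails.

**Proposition 3.** *For every $k\ge2$ there are $\delta>0$ and arbitrarily large $n$-vertex graphs of treewidth $k$ with treedepth at least $(k+\delta)\log_2n$.*

*Proof.* We use two observations.

(i) A connected graph containing two disjoint subgraphs of treedepth at least $\tau$ has treedepth at least $\tau+1$.

(ii) A connected noncomplete graph $G$ has a disconnecting set $X$ such that $\operatorname{td}(G)\ge|S|+\operatorname{td}(G-S)$ for every $S\subseteq X$.

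For (ii), delete optimal vertices until the graph disconnects. This must happen, since $\operatorname{td}(G)<|G|$. Then $\operatorname{td}(G)=|X|+\operatorname{td}(G-X)$, and $\operatorname{td}(G-S)\le|X\setminus S|+\operatorname{td}(G-X)$.

*Construction.* Each of our graphs has a distinguished $k$-clique of *ports*. Given $A_1$ and $A_2$, form $A_1*A_2$ from their disjoint union by adding two $k$-cliques $Y_1,Y_2$ and a $(k+1)$-clique $K$. Choose three distinct $k$-subsets $Z_0,Z_1,Z_2$ of $K$. For $j=1,2$, add perfect matchings from $Z_j$ to $Y_j$ and from $Y_j$ to the ports of $A_j$. The new ports are $Z_0$.

Graphs built from $k$-cliques in this way are trees of cliques joined by matchings with $k$ edges. They have treewidth $k$, since a matching $u_iu_i'$ is covered by the path of bags $\{u'_1,\dots,u'_i,u_i,\dots,u_k\}$. Every disconnecting set contains a *cover* of one of the matchings, meaning one endpoint of each of its $k$ edges.

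Let $H$ be such a graph or a $k$-clique, and put $\tau=\operatorname{td}(H)$. Define $B_0=H$ and $B_i=B_{i-1}*B_{i-1}$. Obtain $B_i^+$ from $B_i$ by adding an extra copy of $H$ and joining one fixed port $p$ of that copy to all ports of $B_i$. We claim that
$$\operatorname{td}(B_i)\ge\tau+ki,\qquad\operatorname{td}(B_i^+)\ge\tau+ki+1 .$$

The first bound follows by induction from (ii), because a cover of any matching avoids one of the two copies of $B_{i-1}$. The second holds for $i=0$ by (i). For $i\ge1$, take $X$ from (ii) for $B_i^+$. One of three cases applies.

- *$X$ meets the extra copy of $H$.* Deleting one such vertex leaves $B_i$ intact, so the treedepth is at least $1+\operatorname{td}(B_i)$.
- *$X$ contains $Z_0$.* The remaining vertex of $K$ lies in $Z_1\cap Z_2$, so $B_i-Z_0$ is connected. By (i), the treedepth is at least $k+\operatorname{td}(B_{i-1})+1$.
- *$X$ contains a cover $S$ of a matching in $B_i$.* By symmetry, assume $S$ lies in the union of $Z_1$, $Y_1$ and the first copy of $B_{i-1}$. The vertex of $K\setminus Z_1$ lies in $Z_0\cap Z_2$. Contracting it and $Y_2$ into $p$ exhibits $B_{i-1}^+$ as a minor of $B_i^+-S$. So the treedepth is at least $k+\operatorname{td}(B_{i-1}^+)$.

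This proves the claim.

Choose $r$ with $2^r\ge2k$. The graph $B_r*H$ has $B_r^+$ as a minor. Replacing $H$ by $B_r*H$ therefore raises the treedepth by at least $kr+1$, and it multiplies $|H|+3k+1$ by $2^r+1$. Iterating gives graphs with
$$\operatorname{td}\ge\frac{kr+1}{\log_2(2^r+1)}\,\log_2n-O_k(1).$$
The coefficient exceeds $k$ because $(1+2^{-r})^k<2$. ∎
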